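# Entropic Riemannian Optimal Transport at Long Range

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, translating the target measure does not change the entropic optimal coupling. We ask what translation does on hyperbolic spaces, SPD cones and the other symmetric Cartan–Hadamard manifolds. When the target is moved a distance $L\to\infty$ along a geodesic, the Monge map converges to a Knothe–Rosenblatt rearrangement whose coordinates and ordering are determined by the curvature. The entropic coupling reaches this map through a finite sequence of transitions: one at $\varepsilon\asymp1$, and one at $\varepsilon\asymp Le^{-\lambda L}$ for each negative eigenvalue $-\lambda^2$ of the Jacobi operator. We identify the limit in every regime. We also compute the mutual information of the coupling up to an additive constant, uniformly in distance, regularization and sample size $N$. This leads to necessary and sufficient conditions for the empirical barycentric projection to recover the Monge map. On $\mathbb H^p$ they are $\varepsilon\ll Le^{-L}$ and $N\gg e^{L/2}/\sqrt L$. At fixed $\varepsilon$, the barycentric projection on $\mathbb H^p$ collapses onto a curve, whichever potential is learned.

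## 1 Introduction

Entropic optimal transport (OT) with the squared geodesic cost is increasingly used for manifold-valued data [1, 10, 14]. Micheli, Sapora, Monod and Bhatt [14] learn a Schrödinger potential and summarize its Gibbs conditionals by barycenters or by heat smoothing. At fixed regularization, they prove that their model class can recover the entropic coupling and, on Cartan–Hadamard manifolds, its barycentric projection. Their benchmarks test the effect of curvature by centering the target far from the source.

In flat space this separation is irrelevant, since a translation only adds functions of one variable to the cost. *What do the entropic coupling and its surrogates become when the target is moved far away in a curved space?*

On $\mathbb H^p$ the answer has two levels. The Monge map first sorts mass by horospheres, and then applies a Euclidean optimal map between matched horospheres. The second step affects the cost only at order $Le^{-L}$, so any fixed regularization erases it. On other symmetric spaces there are more levels, and they are erased one at a time.

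The closest earlier result is due to Carlier, Galichon and Santambrogio [6]. They obtain the Knothe–Rosenblatt map from Euclidean quadratic costs with prescribed degenerating weights. Two-block versions of its graph, and couplings with independent residual coordinates, appear in [15]. Baptista et al. [2] add entropy to the two-block weighted cost and give sufficient parameter choices for Gaussian marginals. In our problem the cost is the intrinsic one, and the weights and coordinates must be derived from the geometry.

A second line of work studies a fixed cost as $\varepsilon\to0$ [4, 7, 9, 11]. We borrow block approximation from [5], Minty's change of variables from [7, 9, 13], and the separation of entropy from cost from [11]. The constants in that theory depend on the nondegeneracy of the cost, which here deteriorates exponentially. The exponential decay of distance cross-differences in negative curvature is itself classical; see [16]. To our knowledge, the long-range limit is new even for $\varepsilon=0$ on $\mathbb H^2$.

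*We make three contributions.* First, we determine all long-range limits of the entropic coupling, on every symmetric Cartan–Hadamard manifold and in every direction. Second, we prove a uniform formula for its mutual information. Third, we characterize when the empirical barycentric projection recovers the Monge map, and show that shortening the translation removes the exponential requirements.

## 2 Background

Let $\mathcal M$ be a $p$-dimensional Cartan–Hadamard manifold, and let $c=\frac12d^2$.

**Entropic OT.** For compactly supported probability measures $\mu,\nu$ and $\varepsilon\ge0$, we minimize
$$\int c\,d\pi+\varepsilon I(\pi),\qquad I(\pi):=\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),$$
over couplings $\pi\in\Pi(\mu,\nu)$. The entropy is omitted when $\varepsilon=0$. For $\varepsilon>0$ the minimizer is unique, and its conditional laws have the Gibbs form
$$\pi_x(dy)\propto e^{(g(y)-c(x,y))/\varepsilon}\,\nu(dy).\tag{1}$$
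For $\varepsilon=0$ and absolutely continuous marginals, the minimizer is unique and is induced by an almost everywhere invertible map, the Monge map [3, 12]. The *excess cost* of a coupling is its transport cost minus the least transport cost with the same marginals.

**Barycentric Projections.** The barycentric projection $T_\pi(x)$ minimizes $z\mapsto\int d(z,y)^2\pi_x(dy)$. Barycenters are 1-Lipschitz for $W_1$, and for every $z$,
$$\int d(z,y)^2\,\pi_x(dy)\ge d(z,T_\pi(x))^2+\int d(T_\pi(x),y)^2\,\pi_x(dy).\tag{2}$$
See [17, Theorem 6.3 and Proposition 4.4].

**Symmetric Spaces.** Except in Proposition 4.2(ii), $\mathcal M=G/K$ is symmetric, with base point $o$. We use the standard structure theory [8, Chapter 2]. Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with $\mathfrak p=T_o\mathcal M$ and Cartan involution $\theta$. Let $B$ be the invariant form that equals the metric on $\mathfrak p$ and makes $\langle X,Y\rangle:=-B(X,\theta Y)$ an inner product on $\mathfrak g$.

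Fix a unit vector $H\in\mathfrak p$. The isometry $\tau_L:=e^{LH}$ translates by $L$ along the geodesic through $o$ with velocity $H$. The operator $\operatorname{ad}H$ is self-adjoint. Denote its eigenspaces by $\mathfrak g_\lambda$ and its nonnegative eigenvalues by $0=\lambda_0<\lambda_1<\dots<\lambda_m$. Set
$$V_0:=\mathfrak g_0\cap\mathfrak p,\qquad V_j:=\mathfrak g_{\lambda_j}\quad(j\ge1),\qquad p_j:=\dim V_j.$$
The Jacobi operator of the geodesic has eigenvalues $-\lambda_j^2$ with multiplicities $p_j$. We assume $m\ge1$, since otherwise $\tau_L$ translates a Euclidean factor and has no effect on the coupling.

## 3 Transport at Long Range

Fix compactly supported probability measures $\mu,\nu$ with bounded densities. We transport $\mu$ to $(\tau_L)_\#\nu$, and denote the Monge map by $T_L$.

**Horospherical Coordinates.** On $V:=V_0\oplus\dots\oplus V_m$, define
$$\Phi^+(x):=e^{x_1+\dots+x_m}e^{x_0}o,\qquad \Phi^-(y):=e^{-\theta(y_1+\dots+y_m)}e^{y_0}o.$$
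Both maps are diffeomorphisms onto $\mathcal M$, by the generalized Iwasawa decomposition [8, §2.17]. The set $e^{V_0}o$ is totally geodesic, is Cartan–Hadamard, and splits off the line in direction $H$.

We use the chart $\Phi^+$ for the source and $\tau_L\Phi^-$ for the target. The marginals then become fixed measures $\mu,\nu$ on a centered cube $Q\subset V$, whose axes we take in the spaces $V_j$. The cost becomes
$$c_L(x,y):=c(\Phi^+(x),\tau_L\Phi^-(y)).$$
We call $x_j$ the *level $j$* of $x$, and $x_{\le j}$ denotes $x$ with its higher levels set to zero. Under a coupling $\pi$, the law of $(x_{\le j},y_{\le j})$ is $\pi^{\le j}$. We use $x_{<j}$ and $\pi^{<j}$ in the same way.

**Scales.** Define
$$\sigma_0:=1,\qquad \sigma_j:=\lambda_jLe^{-\lambda_jL}\quad(1\le j\le m),\qquad\sigma_{m+1}:=0,$$
and, for $h>0$,
$$\mathcal N(h):=\prod_{j=0}^m\max\{1,\sigma_j/h\}^{p_j/2}.$$

**Limit Couplings.** Give the levels the costs
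$$k_0(u,v):=c(e^uo,e^vo),\qquad k_j(u,v):=\tfrac12|u-v|^2\quad(j\ge1).$$
At level $j$, let $\mu_a$ be the law of $x_j$ given $x_{<j}=a$, and define $\nu_b$ likewise. Almost all these laws are absolutely continuous. Let $\gamma^\beta_{a,b}$ be their optimal coupling for the cost $k_j$ and regularization $\beta\ge0$, and let $\mathcal C_\beta(a,b)$ be the optimal value.

Starting from the trivial measure $\Gamma^{<0}$, define
$$\Gamma^{\le j}:=\Gamma^{<j}(da,db)\,\gamma^0_{a,b}(du,dv),\qquad\Gamma:=\Gamma^{\le m}.$$
Each $\Gamma^{\le j}$ is induced by an almost everywhere invertible map $R_{\le j}$. We call $R:=R_{\le m}$ the *horospherical Knothe–Rosenblatt map*.

The coupling $\Gamma_{j,\beta}\in\Pi(\mu,\nu)$ stops this construction at level $j$:

1. Draw $(a,b)=(x_{<j},y_{<j})$ from $\Gamma^{<j}$.
2. Draw $(x_j,y_j)$ from $\gamma^\beta_{a,b}$.
3. Draw the higher levels independently, from $\mu(\cdot\mid x_{\le j})$ and $\nu(\cdot\mid y_{\le j})$.

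In particular, $\Gamma_{m,0}=\Gamma$.

## 4 Theoretical Guarantees

Limits are taken along any sequence $L\to\infty$, and $\varepsilon$ and $N$ may depend on $L$. Estimates hold for $L\ge L_0$. The constants $C$ and $L_0$ depend only on $\mathcal M$, $H$, $Q$ and the density bounds. Appendix A analyzes the cost, and Appendix B proves the results.

**Identifying the Coupling.** Let $\pi_L$ be the optimizer for $(\mu,\nu,c_L)$ at regularization $\varepsilon\ge0$.

**Theorem 4.1 (Long-Range Limits).** *Let $0\le j\le m$. Suppose that $\varepsilon/\sigma_j\to\beta\in[0,\infty)$ and, if $j<m$, that $\varepsilon/\sigma_{j+1}\to\infty$. Then*
$$\pi_L\rightharpoonup\Gamma_{j,\beta}.$$
*If $\varepsilon\to\infty$, then $\pi_L\rightharpoonup\mu\otimes\nu$. Moreover,*
$$\tau_L^{-1}\circ T_L\to\Phi^-\circ R\circ(\Phi^+)^{-1}\qquad\text{in }L^2(\mu).$$

Every sequence of regularizations has a subsequence in one of these regimes, so the list is complete. The loss of the higher levels is caused by the Gibbs kernel, and therefore also affects learned potentials.

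**Proposition 4.2 (Collapse of the Surrogates).** *Define $\pi_x$ by (1), with $\varepsilon>0$ and any bounded measurable $g$.*

*(i) For the cost $c_L$ and any target measure on $Q$, if $x,x'\in Q$ satisfy $x_{\le j}=x'_{\le j}$, then*
$$\|\pi_x-\pi_{x'}\|_{\mathrm{TV}}\le C\sigma_{j+1}/\varepsilon.$$

*(ii) Let $\mathcal M$ be any Cartan–Hadamard manifold with sectional curvature at most $-\kappa^2<0$. Let the target measure be supported in $\bar B(o',r)$, where $L=d(o,o')>2r$. If $x,x'\in\bar B(o,r)$ are equidistant from $o'$, then*
$$\|\pi_x-\pi_{x'}\|_{\mathrm{TV}}\le\frac{\kappa r^2(L+2r)}{\varepsilon\sinh(\kappa(L-2r))}.$$

*The heat-smoothed laws satisfy the same bounds. After multiplication by the diameter of the target support, the bounds also control the distance between the two barycenters.*

**Measuring the Information in the Coupling.** Let $\hat\mu,\hat\nu$ be the empirical measures of independent i.i.d. samples of size $N$. Let $\hat\pi_L$ be a measurably chosen optimizer for $(\hat\mu,\hat\nu,c_L)$ at regularization $\varepsilon$. The value $N=\infty$ denotes the population problem.

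**Theorem 4.3 (Uniform Information Formula).** *For all $L\ge L_0$, $\varepsilon>0$ and $1\le N\le\infty$,*
$$\left|\,\mathbb E\,I(\hat\pi_L)-\min\Big\{\log N,\ \sum_{j=0}^m\frac{p_j}2\log_+\frac{\sigma_j}{\varepsilon}\Big\}\right|\le C.$$
*The expected excess cost of $\hat\pi_L$ is at most $C\varepsilon$.*

The sum has the form of Shannon's reverse water-filling formula for a Gaussian source. For $N=\infty$ and $\varepsilon=e^{-sL}$, we obtain $I(\pi_L)/L\to\frac12\sum_jp_j(s-\lambda_j)_+$. This limit is independent of the marginals, and it determines the spectrum of the Jacobi operator.

**Recovering the Monge Map.** The mean measure $\mathbb E\hat\pi_L$ belongs to $\Pi(\mu,\nu)$. The next result determines how many levels it recovers.

**Theorem 4.4 (Sharp Recovery Conditions).** *Let $\varepsilon\ge0$, $1\le N\le\infty$ and $0\le j\le m$. Then $(\mathbb E\hat\pi_L)^{\le j}\rightharpoonup\Gamma^{\le j}$ if and only if*
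$$\varepsilon/\sigma_j\to0\qquad\text{and}\qquad N/\mathcal N(\sigma_j)\to\infty.\tag{3}$$
*Viewing $\hat\pi_L$ as a coupling on $\mathcal M$, we have*
$$\mathbb E\int d\big(T_{\hat\pi_L}(x),T_L(x)\big)^2\,\hat\mu(dx)\to0\tag{4}$$
*if and only if (3) holds for $j=m$.*

These requirements come from solving the problem at its original distance. They can be avoided because the limit $R$ does not depend on $L$.

**Corollary 4.5 (Recovery by Shortening).** *Let $\varepsilon\to0$ and $N\to\infty$ at any rates. Choose $L'\to\infty$ slowly enough that (3) holds at distance $L'$ with $j=m$. Move the target sample by $\tau_{L'-L}$, compute the entropic barycentric projection, and move its output back by $\tau_{L-L'}$. This estimator recovers $T_L$ in the sense of (4).*

## 5 Examples

We specialize the results to the two Cartan–Hadamard geometries studied in [14].

### 5.1 Hyperbolic Space

On $\mathbb H^p$ we have $m=1$, $\lambda_1=1$ and $p_0=1$. Level 0 is a Busemann coordinate, and level 1 is the position on a flat horosphere. Source horospheres are centered at the forward endpoint of the geodesic, and target horospheres at the backward endpoint.

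At fixed $\varepsilon$, the barycentric projection is within $O(Le^{-L})$ of a function of the Busemann coordinate. At $\varepsilon=\beta Le^{-L}$, the limit matches horospheres monotonically and couples each matched pair by Euclidean entropic OT. Recovery holds exactly when
$$\varepsilon\ll Le^{-L},\qquad N\gg e^{L/2}/\sqrt L.$$

### 5.2 Covariance Matrices

On $\mathrm{SPD}(n)$ with the affine-invariant metric, take the geodesic $e^{LA}$, where $A=\operatorname{diag}(a_1>\dots>a_n)$ has unit Frobenius norm. The positive $\lambda_j$ are the numbers $(a_i-a_l)/2$ with $i<l$.

Level 0 is the log-diagonal in the factorization $UDU^\top$, with $U$ unit upper triangular for the source and unit lower triangular for the target. At fixed $\varepsilon$, the limit therefore transports only $n$ of the $n(n+1)/2$ coordinates. For $n=3$, let $\chi=e^{L(a_1-a_3)}$ be the condition number of $e^{LA}$. Recovery holds exactly when
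$$\varepsilon\ll\chi^{-1/2}\log\chi,\qquad N\gg\chi\,(\log\chi)^{-3/2}.$$

## 6 Discussion and Limitations

Negative curvature turns the distance between two measures into a hierarchy of cost scales. At long range, a model can reproduce the entropic coupling exactly while retaining only the first level of the Monge map. Agreement with a discrete Sinkhorn reference would not reveal this, because the reference loses the same levels.

The sharp results require symmetry, compact supports and bounded densities. In variable curvature we prove only Proposition 4.2(ii). We give no rate in Theorem 4.1, and make no numerical claim about the moderate separations used in [14]. Theorem 4.4 concerns the in-sample error of the empirical optimizer. It is not a minimax lower bound, as Corollary 4.5 shows when the translation axis is known.

## Appendix A: Geometry of the Long-Range Cost

The geometry enters the theorems through the mixed Hessian $D=\partial_x\partial_yc_L$, whose blocks are $D_{ij}=\partial_{x_i}\partial_{y_j}c_L$.

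**Lemma A.1 (Graded mixed Hessian).** *Uniformly on $Q\times Q$,*
$$\|D_{ij}\|\le C\sigma_{\max(i,j)},\qquad D_{jj}/\sigma_j\to\partial_u\partial_vk_j(x_j,y_j).$$

*Proof.* Write $z=\Phi^+(x)=n^+e^{x_0}o$ and $w=\tau_L\Phi^-(y)=\tau_Ln^-e^{y_0}o$. For $X\in\mathfrak g$, let $X^*$ be the Killing field generated by $e^{tX}$. Invariance of $c$ gives
$$c(e^{sX}z,e^{tY}w)=c(e^{-tY}e^{sX}z,w),\qquad c(e^{-tY}z,e^{-sX}w)=c(e^{sX}e^{-tY}z,w).$$
Subtracting and applying $\partial_s\partial_t$ at zero, we obtain
$$\nabla_1\nabla_2c(X^*,Y^*)=\nabla_1\nabla_2c(Y^*,X^*)-\langle\operatorname{Log}_zw,[X,Y]^*(z)\rangle.\tag{5}$$
Invariance also gives, for every $Z\in\mathfrak g$,
$$\langle\operatorname{Log}_zw,Z^*(z)\rangle=-\langle\operatorname{Log}_wz,Z^*(w)\rangle.\tag{6}$$

*Bounds for $(i,j)\ne(0,0)$.* Take unit vectors $\xi\in V_i$ and $\eta\in V_j$. Recall that $[\mathfrak g_\lambda,\mathfrak g_{\lambda'}]\subset\mathfrak g_{\lambda+\lambda'}$ and $\theta\mathfrak g_\lambda=\mathfrak g_{-\lambda}$. The formula for the differential of the group exponential shows the following.

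- The derivative of $z$ in direction $\xi$ is $X^*(z)$, with $X$ bounded in $\mathfrak g_{\ge\lambda_i}$. If $i\ge1$, then $X-\xi\in\mathfrak g_{>\lambda_i}$.
- The derivative of $w$ in direction $\eta$ is $Y^*(w)$, where $Y=\operatorname{Ad}(\tau_L)\bar Y$ and $\bar Y$ is bounded in $\mathfrak g_{\le-\lambda_j}$. If $j\ge1$, then $\bar Y+\theta\eta\in\mathfrak g_{<-\lambda_j}$.

Hence $|Y|\le Ce^{-\lambda_jL}$ and $|\operatorname{Ad}(\tau_L^{-1})X|\le Ce^{-\lambda_iL}$. For all $Z$, we have $|Z^*(z)|\le C|Z|$ and $|Z^*(w)|\le C|\operatorname{Ad}(\tau_L^{-1})Z|$. Also $\|\nabla_1\nabla_2c\|\le1$, since $\operatorname{Log}_z$ is 1-Lipschitz.

The first term on the right of (5) is therefore $O(e^{-(\lambda_i+\lambda_j)L})$. The second is $O(Le^{-\lambda_jL})$, and by (6) it is also $O(Le^{-\lambda_iL})$. This proves the bounds.

*The blocks $i=j\ge1$.* Here $e^{\lambda_jL}[X,Y]=Z+o(1)$, where
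$$Z:=[X,-\theta\eta]\in[\xi,-\theta\eta]+\mathfrak g_{>0}.$$
Put $g_x=n^+e^{x_0}$. Since $\tau_L^{-1}g_x\tau_L$ is bounded, $d(w,g_x\tau_Lo)\le C$. Thus $\operatorname{Log}_zw=L\,dg_x(H)+O(1)$.

The form $B(H,\cdot)$ vanishes on $\mathfrak g_{>0}$ and is invariant under $\operatorname{Ad}(e^{x_0})$. Moreover, $\operatorname{Ad}(n^+)^{-1}$ fixes $Z$ modulo $\mathfrak g_{>0}$. Consequently,
$$\langle dg_x(H),Z^*(z)\rangle=B(H,\operatorname{Ad}(g_x^{-1})Z)=B(H,[\xi,-\theta\eta])=\lambda_j\langle\xi,\eta\rangle.$$
Now (5) gives $D_{jj}=-\sigma_j(\mathrm{Id}+o(1))$.

*The block $i=j=0$.* Let $F=c(\cdot,\tau_Lo)$. The Jacobi equation gives $\nabla^2F=\Psi(\nabla F)$. Here $\Psi$ is the $G$-invariant, hence parallel, bundle map given at $o$ by
$$\Psi(v)=\psi(\operatorname{ad}v)|_{\mathfrak p},\qquad\psi(s)=s\coth s.$$
A Lipschitz function acts on symmetric matrices as a Lipschitz map in Frobenius norm, as one sees by expanding in the two eigenbases. Since $\psi$ is Lipschitz,
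$$|\nabla^2F|\le C(1+|\nabla F|),\qquad|\nabla^3F|\le C|\nabla^2F|.$$
The first three derivatives of $F$ are thus $O(L)$ on compact sets.

We have $c_L(x,y)=F(e^{-y_0}n_L^{-1}\Phi^+(x))$, where $n_L=\tau_Ln^-\tau_L^{-1}$ is within $Ce^{-\lambda_1L}$ of the identity. It follows that $D_{00}(x,y)=D_{00}(x,y_0)+O(\sigma_1)$. The geodesic symmetry at $o$ gives $c_L(x,y)=c_L(-y,-x)$, so we may likewise replace $x$ by $x_0$. Finally, the splitting of $e^{V_0}o$ gives
$$c_L(x_0,y_0)=k_0(x_0,y_0)+L\langle H,y_0-x_0\rangle+L^2/2.$$
Hence $D_{00}=\partial_u\partial_vk_0+O(\sigma_1)$. ∎

We apply this lemma to the cross-difference
$$\begin{aligned}\square(x,x';y,y')&:=c_L(x,y)-c_L(x,y')-c_L(x',y)+c_L(x',y')\\&=\int_0^1\!\!\int_0^1(x-x')^\top D(x^s,y^t)(y-y')\,ds\,dt,\end{aligned}\tag{7}$$
where $x^s,y^t$ parameterize the two segments. The normalized cost $\tilde c(x,y):=\square(x,0;y,0)$ has the same optimizers and excess costs as $c_L$. Put
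$$c^j(x,y):=\tilde c(x_{\le j},y_{\le j}),\qquad c^{-1}:=0,\qquad\|x\|_L^2:=\sum_j\sigma_j|x_j|^2.$$
At level $j$, write $x_{\le j}=a+u$ and $y_{\le j}=b+v$, with $u,v\in V_j$. Using Borel versions with values in $Q$, set
$$\rho_j:=|b-R_{<j}(a)|+|a-R_{<j}^{-1}(b)|,\qquad\rho_0:=0.$$

**Lemma A.2 (Separation of levels).** *On $Q$:*

*(i) $|\tilde c-c^j|\le C\sigma_{j+1}$ for $-1\le j\le m$.*

*(ii) $|\square(x,x';y,y')|\le C\|x-x'\|_L\|y-y'\|_L$.*

*(iii) There are bounded Borel functions $\phi_L,\phi'_L$ such that, with a uniform $o(1)$,*
$$\Big|\frac{c^j-c^{j-1}}{\sigma_j}-k_j(u,v)-\phi_L(x)-\phi'_L(y)\Big|\le o(1)+C\rho_j.$$

*Proof.* For (i), apply (7) and Lemma A.1 to
$$\tilde c-c^j=\square(x,x_{\le j};y,0)+\square(x_{\le j},0;y,y_{\le j}).$$
Part (ii) follows from $\sigma_{\max(i,j)}\le\sqrt{\sigma_i\sigma_j}$. For (iii), write
$$c^j-c^{j-1}=\square(a+u,a;b+v,b)+\square(a+u,a;b,0)+\square(a,0;b+v,b).$$
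The first term is $\sigma_j\,[k_j(u,v)-k_j(u,0)-k_j(0,v)+o(1)]$. Replacing $b$ by $R_{<j}(a)$ makes the second term a function of $x$, and changes it by at most $C\sigma_j|b-R_{<j}(a)|$. The third term is treated symmetrically. ∎

For $h>0$, cut each level-$j$ edge of $Q$ into $\lceil\sqrt{\sigma_j/h}\rceil$ equal parts. The resulting *$h$-cells* have $\|\cdot\|_L$-diameter at most $C\sqrt h$, and mass at most $C/\mathcal N(h)$ under $\mu$ and $\nu$. A *block* is a product of two cells. By Lemma A.2(ii), recoupling mass within blocks, while preserving both marginals in each block, changes the total cost by at most $Ch$.

**Lemma A.3 (Counting blocks).** *Suppose $\Delta(x,y)=\tilde c(x,y)-f(x)-g(y)$ is defined and nonnegative on a product subset of $Q\times Q$. For $\ell\ge1$, the set $\{\Delta\le\ell h\}$ meets at most $C\ell^p\mathcal N(h)$ blocks. Consequently,*
$$\sum_{\text{blocks }\mathcal B}\exp\Big(-\frac{\inf_{\mathcal B}\Delta}{2h}\Big)\le C\mathcal N(h).\tag{8}$$

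*Proof.* Let $S$ multiply level $j$ by $\sqrt{\sigma_j}$. By Lemma A.1,
$$-S^{-1}DS^{-1}\to\operatorname{diag}(-\partial_u\partial_vk_0,\mathrm{Id},\dots,\mathrm{Id})$$
uniformly. The limit is continuous, and it is invertible because $e^{V_0}o$ has no conjugate points. We can therefore cover $Q\times Q$ by a fixed finite family of product boxes, each with a fixed invertible block-diagonal matrix $\Lambda$ such that $\|S^{-1}DS^{-1}\Lambda^{-1}+\mathrm{Id}\|\le\frac12$ on the box for $L\ge L_0$.

Take points $(x,y),(x',y')$ of $\{\Delta\le\ell h\}$ in one box. Put $\xi=S(x-x')$ and $\eta=\Lambda S(y-y')$. Nonnegativity of $\Delta$ and (7) give
$$2\ell h\ge\square(x,x';y,y')\ge-\langle\xi,\eta\rangle-\tfrac12|\xi||\eta|\ge\tfrac18|\xi-\eta|^2-\tfrac38|\xi+\eta|^2.$$
The range of $Sx+\Lambda Sy$ is covered by $C\mathcal N(h)$ sets of diameter $\sqrt h$. By the last display, the part of $\{\Delta\le\ell h\}$ above each such set has $\|\cdot\|_L$-diameter at most $C\sqrt{\ell h}$ in both variables. Every subdivided edge has pieces of $\|\cdot\|_L$-length at least $\sqrt h/C$, so this part meets at most $C\ell^p$ blocks. Summing over integers $\ell$ gives (8). ∎

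## Appendix B: Proofs

### B.1 Proof of Theorem 4.1

We begin with two facts about couplings with fixed marginals. The second is the identification step of [6], with entropy added.

**Lemma B.1 (Borel test maps).** *Let $\pi_L\rightharpoonup\pi$ in $\Pi(\mu,\nu)$, and let $F,F'$ be Borel maps from $Q$ to compact metric spaces. Then the laws of $(F(x),F'(y))$ converge weakly.*

*Proof.* By Stone–Weierstrass, it suffices to integrate products $\phi(x)\phi'(y)$ of bounded Borel functions. Approximate the factors in $L^1(\mu)$ and $L^1(\nu)$ by continuous functions with the same bounds. The error is uniform over $\Pi(\mu,\nu)$. ∎

For a coupling $\pi$ and a level $j$, put $q_\pi:=\pi^{<j}(da,db)\,\mu_a(du)\,\nu_b(dv)$.

**Lemma B.2 (Identification of one level).** *Suppose $\pi\in\Pi(\mu,\nu)$ satisfies $\pi^{<j}=\Gamma^{<j}$ and*
$$\int k_j\,d\pi+\beta\,\mathrm{KL}(\pi^{\le j}\|q_\pi)\le\int\mathcal C_\beta\,d\Gamma^{<j},$$
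*with the entropy omitted if $\beta=0$. Then $\pi^{\le j}=\Gamma_{j,\beta}^{\le j}$.*

*Proof.* Under $\pi$, the variables $a$ and $b$ determine each other. The conditional law of $(u,v)$ given $(a,b)$ therefore couples $\mu_a$ and $\nu_b$, and its regularized cost is at least $\mathcal C_\beta(a,b)$. The hypothesis forces equality almost surely. By uniqueness, this law is $\gamma^\beta_{a,b}$. ∎

We also use that the optimal value for $k_j$ is jointly continuous in $\beta\ge0$ and the two marginals. Gluing and data processing show that it is $W_1$-Lipschitz in the marginals, uniformly in $\beta$. Continuity in $\beta$ then follows from the case of finite supports, where the entropy is bounded.

*Proof of Theorem 4.1.* We first show, by induction on $j$, that $\varepsilon/\sigma_j\to\beta<\infty$ implies $\pi_L^{\le j}\rightharpoonup\Gamma_{j,\beta}^{\le j}$. For $j\ge1$ we have $\varepsilon/\sigma_{j-1}\to0$, so the induction hypothesis gives $\pi_L^{<j}\rightharpoonup\Gamma^{<j}$. For $j=0$ this is trivial. Lemma B.1 gives $\int\rho_j\,d\pi_L\to0$.

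Set $\beta_L=\varepsilon/\sigma_j$. Construct a competitor by the three steps of Section 3, using $\pi_L^{<j}$ in the first step and $\beta_L$ in the second. It belongs to $\Pi(\mu,\nu)$ and has the same integrals of $c^{j-1}$ and $\rho_j$ as $\pi_L$. If $\varepsilon>0$, its mutual information is
$$I(\pi_L^{<j})+\int I(\gamma_{a,b}^{\beta_L})\,d\pi_L^{<j}.$$
In that case the chain rule also gives
$$\infty>I(\pi_L)\ge I(\pi_L^{<j})+\mathrm{KL}(\pi_L^{\le j}\|q_{\pi_L}).$$

Compare the two objectives, cancel the common terms, and divide by $\sigma_j$. Lemma A.2(i) and (iii) yield
$$\int k_j\,d\pi_L+\beta_L\,\mathrm{KL}(\pi_L^{\le j}\|q_{\pi_L})\le\int\mathcal C_{\beta_L}\,d\pi_L^{<j}+o(1).$$
Let $\pi$ be a subsequential limit of $\pi_L$. Apply Lemma B.1 to $(a,\mu_a)$ and $(b,\nu_b)$. It shows that $q_{\pi_L}\rightharpoonup q_\pi$ and that the right side tends to $\int\mathcal C_\beta\,d\Gamma^{<j}$. Joint lower semicontinuity of KL and Lemma B.2 complete the induction.

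Now suppose $j<m$ and $\varepsilon/\sigma_{j+1}\to\infty$. Let $\pi'_L$ extend $\pi_L^{\le j}$ by the third step of Section 3. Then $\pi'_L\rightharpoonup\Gamma_{j,\beta}$ by Lemma B.1, and
$$I(\pi_L)=I(\pi'_L)+\mathrm{KL}(\pi_L\|\pi'_L).$$
Optimality and Lemma A.2(i) give $\mathrm{KL}(\pi_L\|\pi'_L)\le C\sigma_{j+1}/\varepsilon\to0$. Pinsker's inequality proves that $\pi_L$ has the same limit.

If $\varepsilon\to\infty$, comparison with $\mu\otimes\nu$ gives $I(\pi_L)\le C/\varepsilon\to0$. The assertion about $T_L$ follows from the case $\varepsilon=0$, $j=m$, and Lemma B.1. ∎

### B.2 Proof of Proposition 4.2

Tilting a probability measure by $e^\phi$ changes it by at most $\frac14\operatorname{osc}\phi$ in total variation. Indeed, along the tilts $e^{s\phi}$, the derivative of the mass of a set $A$ is $\operatorname{Cov}(\mathbf 1_A,\phi)$, which has this bound. We take $\phi=(c(x,\cdot)-c(x',\cdot))/\varepsilon$.

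In (i), (7) and Lemma A.1 give $\operatorname{osc}\phi\le C\sigma_{j+1}/\varepsilon$.

In (ii), Rauch comparison gives $\|\nabla_1\nabla_2d\|\le\kappa/\sinh(\kappa d)$. Integrate along the geodesics from $x'$ to $x$ and from $o'$ to $y$, which stay in their respective balls. Since $d(x,o')=d(x',o')$,
$$|d(x,y)-d(x',y)|\le\frac{2\kappa r^2}{\sinh(\kappa(L-2r))}.$$
Multiplying by $2(L+2r)/\varepsilon$ bounds $\operatorname{osc}\phi$ and gives the stated estimate.

Heat smoothing contracts total variation. The claim about barycenters follows from their $W_1$-contraction and the inequality $W_1\le\operatorname{diam}\cdot\mathrm{TV}$, as in [14]. ∎

### B.3 Proof of Theorem 4.3

Let $\Delta=\tilde c-f-g\ge0$, where $f,g$ are Kantorovich potentials for $(\hat\mu,\hat\nu)$. The excess cost is $\mathcal E=\int\Delta\,d\hat\pi_L$. Choose $h\ge\varepsilon$ with $\mathcal N(h)=\min\{N,\mathcal N(\varepsilon)\}$.

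We first bound the objective from above. An unregularized optimal plan has mutual information at most $\log N$. By Lemma A.3, it charges at most $C\mathcal N(\varepsilon)$ blocks at scale $\varepsilon$. Replace its conditional law in each block by the product of the two marginals of that law. The new plan has excess cost at most $C\varepsilon$. Its mutual information is at most $\log(C\mathcal N(\varepsilon))$, since its coordinates are independent given the block. Comparing with the better of these two plans gives
$$I(\hat\pi_L)+\mathcal E/\varepsilon\le\log\mathcal N(h)+C.\tag{9}$$

For the lower bound, let $A,A'$ be the $h$-cells containing a pair drawn from $\hat\pi_L$. Write $\operatorname{Ent}$ for Shannon entropy given the sample. Data processing gives
$$I(\hat\pi_L)\ge\operatorname{Ent}(A)+\operatorname{Ent}(A')-\operatorname{Ent}(A,A').$$
By Jensen's inequality,
$$\mathbb E\operatorname{Ent}(A)\ge-\log\mathbb E\sum_{\text{cells }U}\hat\mu(U)^2\ge-\log\Big(\frac1N+\frac C{\mathcal N(h)}\Big)\ge\log\mathcal N(h)-C,$$
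and the same holds for $A'$. The Gibbs variational inequality and (8) give
$$\operatorname{Ent}(A,A')\le\log\mathcal N(h)+C+\mathcal E/(2h).$$
Since $h\ge\varepsilon$, we conclude that
$$\mathbb E\big[I(\hat\pi_L)+\mathcal E/(2\varepsilon)\big]\ge\log\mathcal N(h)-C.\tag{10}$$
Subtracting (10) from the expectation of (9) gives $\mathbb E\,\mathcal E\le C\varepsilon$. The two inequalities then give the information formula. ∎

### B.4 Proof of Theorem 4.4

We treat sufficiency and necessity in separate lemmas, both for finite $N$.

**Lemma B.3 (Recovery from near-optimality).** *Assume $N/\mathcal N(\sigma_j)\to\infty$. Let $\hat\pi$ be random couplings of $\hat\mu,\hat\nu$ whose expected excess cost for $c^j$ is $o(\sigma_j)$. Then $(\mathbb E\hat\pi)^{\le j}\rightharpoonup\Gamma^{\le j}$.*

*Proof.* We use induction on $j$. Let $\hat\pi'$ be an optimal matching for $c^{j-1}$, chosen using only the levels below $j$ of the sample. For $j\ge1$, the expected excess cost of $\hat\pi$ for $c^{j-1}$ is $O(\sigma_j)=o(\sigma_{j-1})$. Thus both $(\mathbb E\hat\pi)^{<j}$ and $(\mathbb E\hat\pi')^{<j}$ converge to $\Gamma^{<j}$, which is trivial for $j=0$. By Lemma B.1, both expected integrals of $\rho_j$ tend to zero.

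Choose $h=o(\sigma_j)$ with $N/\mathcal N(h)\to\infty$. This is possible because $\mathcal N(t\sigma_j)\le t^{-p/2}\mathcal N(\sigma_j)$ for $t\le1$. Apply Lemma A.3 to Kantorovich potentials for the truncated samples. The pairs $(a_i,b_i)$ matched by $\hat\pi'$ occupy at most $C\mathcal N(h)=o(N)$ blocks.

Fix $\eta>0$ and an integer $n$. Partition the probability measures on the level-$j$ cube into finitely many Borel classes of $W_1$-diameter at most $\eta$. Group the matched pairs by their block and by the classes of $\mu_{a_i}$ and $\nu_{b_i}$. Cut each group into batches of size $n$, which leaves $o(N)$ pairs over. Rematch each batch optimally for $k_j$, and call the resulting coupling $\hat\pi''$.

Given the lower levels, the variables $u_i,v_i$ are independent with laws $\mu_{a_i},\nu_{b_i}$. The empirical law of the $u_i$ in a batch is therefore within expected $W_1$-distance $\eta+\omega(n)$ of each $\mu_{a_i}$ in that batch. Here $\omega(n)\to0$ uniformly in the laws, by a variance bound on a fine finite partition of the cube. The same holds for the $v_i$. Hence
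$$\mathbb E\int k_j\,d\hat\pi''\le\mathbb E\int\mathcal C_0\,d\hat\pi'+C(\eta+\omega(n))+o(1).\tag{11}$$

The rematching stays within blocks of truncated points, so
$$\int c^{j-1}d\hat\pi''\le\int c^{j-1}d\hat\pi'+Ch\le\int c^{j-1}d\hat\pi+Ch.$$
For $j\ge1$, each point's new and old partners differ in their lower levels by at most $C\sqrt{h/\sigma_{j-1}}=o(1)$. Thus $\mathbb E\int\rho_j\,d\hat\pi''\to0$ as well. Near-optimality of $\hat\pi$ and Lemma A.2(iii) now give
$$\mathbb E\int k_j\,d\hat\pi\le\mathbb E\int k_j\,d\hat\pi''+o(1).$$

Combine this with (11) and Lemma B.1. Let $L\to\infty$, then $n\to\infty$ and $\eta\to0$. Every limit $\pi$ of $\mathbb E\hat\pi$ satisfies $\int k_j\,d\pi\le\int\mathcal C_0\,d\Gamma^{<j}$, and Lemma B.2 applies. ∎

For the converse, we regard $\hat\pi_L$ as a probability measure on pairs of sample indices.

**Lemma B.4 (A reference law that ignores level $j$).** *If (3) fails, then along a subsequence there are probability measures $q$ on index pairs, depending only on the levels below $j$ of the sample, such that $\mathbb E\,\mathrm{KL}(\hat\pi_L\|q)$ is bounded.*

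*Proof.* Along a subsequence, one of two cases holds.

*Case 1: $\sigma_j/\varepsilon$ is bounded.* Let $q$ be the empirical entropic optimizer for $c^{j-1}$. By its Gibbs form, the regularized $c^{j-1}$-objective at $\hat\pi_L$ exceeds its minimum by exactly $\varepsilon\,\mathrm{KL}(\hat\pi_L\|q)$. By optimality of $\hat\pi_L$, this is at most $2\|\tilde c-c^{j-1}\|_\infty\le C\sigma_j$.

*Case 2: $\varepsilon\le\sigma_j$ and $N/\mathcal N(\sigma_j)$ is bounded.* Choose $h\ge\sigma_j$ with $\mathcal N(h)=\min\{N,\mathcal N(\sigma_j)\}$. The $h$-cells do not subdivide level $j$ or any higher level. Let $w_i$ count the source samples in the cell of the $i$th source sample, and define $w'_l$ for the targets. Their expectations are at most $1+CN/\mathcal N(h)=O(1)$.

Let $\Delta_{il}\ge0$ be $c^{j-1}$ minus Kantorovich potentials for the truncated samples, chosen using only those samples. Theorem 4.3 (or optimality, if $\varepsilon=0$) and Lemma A.2(i) give $\mathbb E\int\Delta\,d\hat\pi_L\le Ch$. Define
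$$q_{il}:=\frac{e^{-\Delta_{il}/(2h)}}{Z\,w_iw'_l}.$$
By (8), the normalizing constant satisfies $Z\le C\mathcal N(h)\le CN$. Every entry of $\hat\pi_L$ is at most $1/N$, so
$$\mathrm{KL}(\hat\pi_L\|q)\le\log\frac ZN+\frac1{2h}\int\Delta\,d\hat\pi_L+\frac1N\sum_i(\log w_i+\log w'_i).$$
The expectation of the right side is bounded above. ∎

*Proof of Theorem 4.4.* By passing to subsequences, we may assume that $N$ is always infinite or always finite. In the first case the equivalence with (3) follows from Theorem 4.1. Indeed, if $\varepsilon/\sigma_j$ stays away from zero, then in every limit $y_j$ has a density given $(x_{\le j},y_{<j})$.

Let $N$ be finite. If (3) holds, the expected excess cost of $\hat\pi_L$ for $c^j$ is at most $C(\varepsilon+\sigma_{j+1})=o(\sigma_j)$, by Theorem 4.3 and Lemma A.2(i). Lemma B.3 gives convergence.

If (3) fails, take $q$ from Lemma B.4. For $\delta>0$ and $0<\eta<1$, let $\Omega$ be the set of $b$ for which every open ball of radius $\delta$ has $\nu_b$-mass at most $\eta$. Let $A$ consist of the sample pairs with
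$$y_{<j}\in\Omega,\qquad|y_j-R(x)_j|<\delta.$$
Conditioning on the source sample and the lower levels of the target sample gives $\mathbb E\,q(A)\le\eta$. Convexity and data processing for KL then give
$$\mathbb E\,\hat\pi_L(A)\le\frac{\mathbb E\,\mathrm{KL}(\hat\pi_L\|q)+\log2}{\log(1/\eta)}.$$
Choose $\eta$ so that this is at most $1/4$. Almost every $\nu_b$ is atomless, so we can then choose $\delta$ with $\nu(y_{<j}\notin\Omega)\le1/4$. Along the subsequence,
$$\mathbb E\int|y_j-R(x)_j|\,d\hat\pi_L\ge\delta/2.$$
By Lemma B.1, this excludes convergence to $\Gamma^{\le j}$.

It remains to treat (4). Move all targets back by $\tau_L^{-1}$, regard $R$ as a map on $\mathcal M$, and write $\hat T=\tau_L^{-1}T_{\hat\pi_L}$. Since $\mathbb E\hat\mu=\mu$, Theorem 4.1 shows that (4) is equivalent to
$$\mathbb E\int d(\hat T,R)^2\,d\hat\mu\to0.\tag{12}$$
By Lemma B.1, $\mathbb E\hat\pi_L\rightharpoonup\Gamma$ is equivalent to
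$$\mathbb E\int d(y,R(x))^2\,d\hat\pi_L\to0.\tag{13}$$
Inequality (2) with $z=R(x)$ shows that (13) implies (12). With $z=o$, it gives
$$\mathbb E\int d(y,\hat T(x))^2\,d\hat\pi_L\le\int d(o,y)^2\,d\nu-\mathbb E\int d(o,\hat T)^2\,d\hat\mu.$$
Under (12) the right side tends to zero, because $R_\#\mu=\nu$. The triangle inequality then gives (13). ∎

### B.5 Proof of Corollary 4.5

Theorem 4.4, applied at distance $L'$, shows that the estimator recovers $\tau_{L-L'}T_{L'}$. By Theorem 4.1, $\tau_{L'}^{-1}T_{L'}$ and $\tau_L^{-1}T_L$ have the same limit in $L^2(\mu)$. Since $\tau_L$ is an isometry, the estimator also recovers $T_L$. ∎
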